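\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\Dg}{D^*_{\Sigma^2,g}}
\newcommand{\one}{\mathbb I}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title{Targeted Variance Estimation and the Conditional Coverage of Wald Intervals: An Exact Second-Order Bound and a Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Targeted estimators of the variance of the efficient influence function are meant to improve Wald intervals, but to first order every consistent variance estimator gives the same coverage. We determine what targeting achieves at second order. The parameter is the log causal risk ratio, and the propensity score and outcome regression are bounded away from zero and one. Take any variance estimator that is asymptotically linear in mean, and average coverage over a short arc of the universal least favorable submodel. However the interval is centered, there is an ancillary event on which it undercovers by at least an explicit multiple of $n^{-1/2}$. The multiple is proportional to the distance between the propensity components of the estimator's influence function and of the efficient influence function of the variance. Every interval with unconditional undercoverage $o(n^{-1/2})$ attains this bound. For such intervals, targeting the propensity score is necessary and sufficient for conditional calibration in this averaged sense. With a known propensity score and any outcome learner of root mean square error $o(n^{-1/4})$, the conditional errors of the cross-fitted empirical, outcome-corrected substitution and targeted variance estimators are in the ratio $2:1:0$. When the propensity score is unknown, let the two regressions have H\"older smoothness $s_Q$ and $s_g$ in dimension $d$, with $s_Q+s_g>d/2$. Under a moment condition on the variance estimator, uniform undercoverage $o(n^{-1/2})$ is attainable if $s_Q>d$, or if $s_Q>d/2$ and $s_Q+s_g>3d/2$. Outside the closure of this region no center attains it, and we find the exact minimax rate of undercoverage.
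\end{abstract}

\section{Introduction}

An efficient estimator of a causal effect is usually reported with a Wald interval whose width estimates $\Sigma^2$, the variance of the efficient influence function (EIF). The empirical variance of the estimated EIF often gives poor coverage when some treatment assignments are rare \cite{petersen,tran}. This has motivated treating $\Sigma^2$ as a parameter in its own right \cite{tran,book}. Ji, van der Laan and Hubbard \cite{ji} construct a one-step targeted maximum likelihood estimator (TMLE) of $\Sigma^2$ for the log causal risk ratio, log(CRR). It updates the propensity score as well as the outcome regression. They prove that it is efficient and report better coverage in simulations. Further comparisons appear in \cite{xu,li}.

Efficiency for $\Sigma^2$ does not by itself explain better inference, since all consistent variance estimators give the same limiting coverage. When the propensity score is known, updating it even makes the estimator of $\Sigma^2$ noisier. So it has not been clear which property of an interval improves under targeting. Nor has it been clear when $\Sigma^2$ describes the sampling error accurately enough to be worth estimating at the root-$n$ rate. We answer both questions, under a fixed positivity margin.

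The property that improves is \emph{conditional} coverage. We average coverage over a short arc of the universal least favorable submodel of \cite{ulfm}. For a variance estimator that is asymptotically linear in mean, with influence function $J$, the largest coverage deficit over ancillary events is asymptotically at least
\[
\frac{z\phi(z)\phi(0)}{\sqrt n}\;\frac{\|J_g-\Dg\|}{\Sigma^2}.
\]
Here $z$ is the critical value, $\phi$ is the normal density, and $J_g$ and $\Dg$ are the propensity components of $J$ and of the EIF of $\Sigma^2$. The bound holds for every point estimator. It is an equality whenever the unconditional undercoverage is $o(n^{-1/2})$ (Theorem \ref{t:anc}). The empirical variance at a known propensity score has $J_g=-\Dg$, so it responds to a chance lack of overlap by the right amount in the wrong direction. The propensity update of \cite{ji} gives $J_g=\Dg$.

The answer to the second question depends on smoothness. With a known propensity score, any outcome learner with root mean square error $o(n^{-1/4})$ attains the bound (Theorem \ref{t:known}). With an unknown propensity score there is a sharp threshold (Theorem \ref{t:holder}). If both regressions have H\"older smoothness $s$ in dimension $d$, the threshold is $s=3d/4$. For $d/2<s<3d/4$, both regressions can be estimated faster than $n^{-1/4}$ and $\Sigma^2$ can be estimated efficiently. Yet every Wald interval whose variance estimator has mean absolute error $O(n^{-1/2})$ undercovers somewhere by order $n^{-(4s-d)/(4s+d)}$, which is larger than $n^{-1/2}$.

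The closest earlier idea is that of Efron and Hinkley \cite{eh}: in one-parameter models, observed information gives the conditional variance of the maximum likelihood estimator. Related findings for particular survey estimators are in \cite{holt,royall}. The use of priors to rule out recognizable subsets goes back to Buehler \cite{buehler} (see also \cite{mn}), and Bickel and Ghosh \cite{bg} derive frequentist expansions from posterior ones. Our conditional results are semiparametric, are uniform over events, and assume no expansion of the point estimator. On the second question, Cattaneo et al.\ \cite{cattaneo} show that the asymptotic variance omits a term that affects the coverage of a particular kernel estimator. Newey and Robins \cite{nr} give estimators with fast remainder rates, and Dalalyan et al.\ \cite{dgt} find the second-order minimax risk in a shift model. Our lower bound concerns coverage and holds for all centers. It adapts the mixtures that Robins et al.\ \cite{robins} used for first-order rates.

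\subsection{Organization of the paper}
Section \ref{s:def} defines the data, the parameters and the notion of conditional coverage. Section \ref{s:est} describes the estimators and states the results. Section \ref{s:num} evaluates the bound in an example, and Section \ref{s:disc} discusses limitations. The proofs are in the appendices.

\section{Definition of data and statistical estimand}\label{s:def}

\subsection{Data and Notation}
The data are $n$ independent copies of $O=(W,A,Y)\sim P$, with binary $A$ and $Y$. Let $f$ be the density of $W$, and put
\[
g_a=P(A=a\mid W),\quad Q_a=\E(Y\mid A=a,W),\quad v_a=Q_a(1-Q_a),\quad \one_a=\one(A=a).
\]
We assume $\varepsilon\le g_a,Q_a\le1-\varepsilon$ for a fixed $\varepsilon>0$. The empirical distribution is $P_n$. We write $\|\cdot\|$ for the $L^2(P)$ norm of a function and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The symbol $O_*(a_n)$ denotes a variable whose $L^p$ norm is $O(a_n)$ for every finite $p$. Positive constants $c,C$ may change between lines. Statistics and events may use independent auxiliary randomization, which we count as part of the data.

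Let $T_g$ be the space of square-integrable functions $b(W)(A-g_1)$, and let $T_q$ be its orthogonal complement among mean-zero functions. The projection of $J$ on $T_g$ is $J_g=\E(J\mid A,W)-\E(J\mid W)$.

We write $\M(g)$ for the set of all distributions with propensity score $g$. In the H\"older model $\M$, we have $W\in[0,1]^d$ and $\varepsilon\le f\le1/\varepsilon$, and the H\"older norms of $Q_a$ and $g_1$, of orders $s_Q>0$ and $s_g>0$, are at most a fixed constant. A \emph{smooth interior point} of $\M$ has infinitely differentiable $f,g_1,Q_a$ and satisfies all the inequalities strictly. Neighborhoods are taken in the supremum norm of the log density.

\subsection{Target Parameter}
Let $\psi_a=\E Q_a(W)$, $c_1=1/\psi_1$ and $c_0=-1/\psi_0$. The parameter $\Psi=\log\psi_1-\log\psi_0$ has EIF and efficiency bound
\[
D^*=\sum_a c_a\Big\{\frac{\one_a}{g_a}(Y-Q_a)+Q_a\Big\},\qquad
\Sigma^2=\E\Big\{\sum_a\frac{c_a^2v_a}{g_a}+\Big(\sum_ac_aQ_a\Big)^2\Big\}.
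\]
The propensity component of the EIF of $\Sigma^2$ is \cite[Theorem 1]{ji}
\begin{equation}\label{e:Dg}
\Dg=\Big(\frac{c_0^2v_0}{g_0^2}-\frac{c_1^2v_1}{g_1^2}\Big)(A-g_1).
\end{equation}
Fix $z>0$ and the nominal level $\gamma=2\Phi(z)-1$. For statistics $\Psi_n$ and $\Sigma_n\ge0$, let $\Cn$ be the event that the Wald interval $\Psi_n\pm z\Sigma_n/\sqrt n$ contains $\Psi(P)$.

\subsection{Least favorable paths and ancillary events}
For any parameter $\Psi$, call $(P_t)$, with $t$ near zero, a \emph{least favorable path} if the first four $t$-derivatives of $\log p_t$ are uniformly bounded and the score $D_t=\partial_t\log p_t$ satisfies
\begin{equation}\label{e:path}
\frac{d}{dt}\Psi(P_t)=P_tD_t^2=\Sigma^2(P_t)=:\Sigma_t^2>0 .
\end{equation}
For log(CRR) we use the universal least favorable submodel through a distribution $P^\circ$ whose positivity margin exceeds $\varepsilon$. It keeps $g=g^\circ$ fixed and solves
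\begin{equation}\label{e:ode}
\partial_t\logit Q_{a,t}=c_a(P_t)/g_a,\qquad \partial_t\log f_t=\sum_ac_a(P_t)Q_{a,t}.
\end{equation}
This differential equation has a smooth vector field in the supremum norm and preserves $\int f_t$. It therefore has a local solution, whose score is the EIF at $P_t$. At a smooth interior point the same holds in every $C^N$ norm, so a short arc stays in $\M$.

Let $\pi$ be any $C^2$ density on $\mathbb R$ supported in $[-T,T]$. Let $\Pi$ be the joint law of $t\sim\pi$ and a sample from $P_t$. Some averaging is needed in a bound for all estimators, because the constant $\Psi_n=\Psi(P^\circ)$ always covers at $P^\circ$.

An event $E$, determined by the data, is \emph{ancillary} if its probability is the same under all $P\in\M(g^\circ)$. For example, take any balance or positivity diagnostic computed from $(A_i,W_i)_{i\le n}$. Compute its $p$-value by redrawing the treatments from $g^\circ$, breaking ties at random. Every event determined by this $p$-value is ancillary.

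\section{Estimation}\label{s:est}

\subsection{Review of existing estimators}\label{s:review}
Write $\Sigma^2=m_3/m_1^2+m_4/m_2^2-2m_5/(m_1m_2)$, where $m_l=\E F_l$ and
\[
(F_1,\dots,F_5)=\big(Q_1,\ Q_0,\ v_1/g_1+Q_1^2,\ v_0/g_0+Q_0^2,\ Q_1Q_0\big).
\]
We regard $F_l$ as a function of $(Q_1,Q_0,g_1)$. Split the sample into halves, and evaluate each observation at nuisance fits from the other half. For $\iota\in\{0,1\}$ set
\[
\hat m_l=P_n\Big\{F_l+\sum_a\frac{\partial F_l}{\partial Q_a}\frac{\one_a}{g_a}(Y-Q_a)+\iota\,\frac{\partial F_l}{\partial g_1}(A-g_1)\Big\}.
\]
Clip $\hat m_1$ and $\hat m_2$ to $[\varepsilon/2,1]$. The augmented inverse probability weighted (AIPW) estimator of $\Psi$ is $\log(\hat m_1/\hat m_2)$. Substituting in the formula for $\Sigma^2$ and taking the positive part gives cross-fitted counterparts of the estimators in \cite{ji}.
\begin{itemize}
\item The \emph{targeted} estimator uses $\iota=1$.
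\item The outcome-corrected \emph{substitution} estimator uses $\iota=0$.
\item The \emph{empirical} estimator replaces $\hat m_3,\hat m_4,\hat m_5$ by $P_nU_1^2,P_nU_0^2,P_nU_1U_0$. Here $U_a=Q_a+\one_a(Y-Q_a)/g_a$, evaluated at the fits.
\end{itemize}

The main results apply to any estimators that meet the following conditions on a set $\N$ of distributions.
\begin{itemize}
\item[(V)] $\sqrt n\{\Sigma_n^2-\Sigma^2(P)\}=\sqrt nP_nJ_P+r_n$ with $\sup_\N\E_P|r_n|\to0$. Here $PJ_P=0$, and $P\mapsto J_P$ is bounded and continuous in $L^2$.
\item[(C)] Either $\inf_\N P(\Cn)\ge\gamma-o(n^{-1/2})$, or $\sup_\N\{n\E_P(\Psi_n-\Psi(P))^2-\Sigma^2(P)\}\le o(n^{-1/2})$.
\end{itemize}
We write (V+) when, in addition to (V), $J_P$ is uniformly bounded and $r_n=O_*(n^{-c})$ uniformly on $\N$ for some $c>0$. For the TMLE of \cite{ji}, condition (V) asks that the expansion in their Theorem 2 hold in mean, uniformly on $\N$.

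\subsection{Conditional coverage}
The first theorem holds for any parameter and data structure. With dots denoting $t$-derivatives, put
\[
J_t^{\rm obs}=\dot D_t+\Sigma_t^2+\frac{2\partial_t\Sigma_t^2+P_t\ddot D_t}{\Sigma_t^2}D_t,\qquad
G_n=\frac{\sqrt nP_n(J_{P_t}-J_t^{\rm obs})}{\Sigma_t^2}.
\]
The function $J^{\rm obs}_t$ is the influence function of the variance estimate based on observed information along the path.

\begin{theorem}\label{t:general}
Suppose (V) holds on a least favorable path, and let $T$ be sufficiently small. For every estimator $\Psi_n$, uniformly over all events $E$ determined by the data,
\begin{equation}\label{e:main}
\Pi(\Cn\cap E)\le\gamma\,\Pi(E)+\frac{z\phi(z)}{\sqrt n}\,\E_\Pi(G_n\one_E)+o(n^{-1/2}).
\end{equation}
If (C) also holds on the path, then \eqref{e:main} holds with equality, again uniformly over $E$.
\end{theorem}

We now return to log(CRR). For an event $E$, define the scaled coverage deficit
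\[
d_n(E)=\sqrt n\,\{\gamma\,\Pi(E)-\Pi(\Cn\cap E)\}=\sqrt n\,\Pi(E)\{\gamma-\Pi(\Cn\mid E)\}.
\]

\begin{theorem}\label{t:anc}
Suppose (V) holds on the path \eqref{e:ode} through $P^\circ$. Evaluate at $P^\circ$ the constant
\[
\Delta=z\phi(z)\phi(0)\,\frac{\|J_g-\Dg\|}{\Sigma^2}.
\]
\begin{enumerate}
\item[(a)] There are ancillary events $E_n$ of probability $1/2$, not involving the outcomes, such that for every estimator $\Psi_n$,
\[
\liminf_{T\to0}\ \liminf_{n\to\infty}\ d_n(E_n)\ge\Delta .
\]
\item[(b)] If (C) holds on the path, then
\[
\limsup_{T\to0}\ \limsup_{n\to\infty}\ \sup_{E\ \rm ancillary}|d_n(E)|\le\Delta .
\]
\end{enumerate}
In particular, under (C), the limit in (b) is zero if and only if $J_g=\Dg$.
\end{theorem}

Once the propensity component is correct, the guarantee extends to events that are not ancillary.

\begin{corollary}\label{c:all}
Let $P^\circ$ be a smooth interior point of $\M$, and let $\N$ be a neighborhood of it in $\M\cap\M(g^\circ)$. Suppose (V) and (C) hold on $\N$, and $J_g=\Dg$ at $P^\circ$. For every $\epsilon>0$ there is a prior on $\N$ under which $\limsup_n\sup_E|d_n(E)|\le\epsilon$, the supremum being over all events. Consequently there are no events $E_n$ and $c>0$ such that, for infinitely many $n$,
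\[
P(E_n)\ge c\quad\text{and}\quad P(\Cn\mid E_n)\le\gamma-cn^{-1/2}\quad\text{for all }P\in\N .
\]
\end{corollary}

These three results are proved in Appendix \ref{a:cond}. We next determine when condition (C) can be met.

\subsection{Known propensity score}
\begin{theorem}\label{t:known}
Let $\N\subset\M(g^\circ)$, and use the true $g^\circ$ in Section \ref{s:review}. Suppose the outcome fits take values in $[0,1]$ and satisfy $\sup_\N\E_P\sum_a\|\hat Q_a-Q_a\|^2=o(n^{-1/2})$. Then the AIPW estimator satisfies (C). The empirical, substitution and targeted estimators satisfy (V), with
\[
J_g=-\Dg,\qquad J_g=0,\qquad J_g=\Dg,
\]
respectively. If $\N$ contains the path through $P^\circ$, their constants in Theorem \ref{t:anc} are therefore $2\Delta_0$, $\Delta_0$ and $0$, where $\Delta_0=z\phi(z)\phi(0)\|\Dg\|/\Sigma^2$.
\end{theorem}

The proof is in Appendix \ref{a:known}. As an estimator of $\Sigma^2$, the targeted estimator has asymptotic variance larger than that of the substitution estimator by $\|\Dg\|^2$. This extra variation tracks how informative the realized treatment assignment is.

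\subsection{Unknown propensity score}
Put $\alpha=s_Q/d$ and $\beta=s_g/d$, and assume $\alpha+\beta>1/2$. Define
\[
\kappa=\operatorname{median}\{2\alpha,\ \alpha+\beta+\tfrac12,\ 2\alpha+1\}>1,\qquad \rho=1-1/\kappa .
\]
Then $\rho>1/2$ exactly when $s_Q>d$, or when $s_Q>d/2$ and $s_Q+s_g>3d/2$. The following center is a split-sample jackknife, in the sense of \cite{dj}, of a logistic sieve estimator. Its constants $M$ and $M_0$ are large and depend only on $\M$ and $z$.

\medskip
\noindent\textbf{Algorithm for the center $\Psi_n^{\rm jk}$ in words}
\begin{enumerate}
\item Divide $[0,1]^d$ into $k=\lceil (Mn^{1/\kappa})^{1/d}\rceil^d$ equal cubes. Let $b$ be the vector of monomials of degree at most $\lceil\max(s_Q,s_g)\rceil$, in coordinates that rescale each cube to $[0,1]^d$.
\item Given a sample, fit a logistic regression of $Y$ on $b$ in each cube and arm, by maximum likelihood over coefficients of norm at most $M_0$. Average the fitted values for arm $a$ over all covariates in that sample to obtain $\hat\psi_a$.
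\item Put $q=\lceil4/\rho\rceil$, and drop fewer than $q!$ observations so that $q!$ divides the sample size. For $l=1,\dots,q$, split the data into $l$ equal blocks. Apply Step 2 to each block with the same cubes, and let $\hat\psi_a^{(l)}$ be the average of the results.
\item Set $\tilde\psi_a=\sum_{l=1}^q(-1)^{l-1}\binom ql\hat\psi_a^{(l)}$ and clip it to $[\varepsilon/2,1]$.
\item Return $\Psi_n^{\rm jk}=\log(\tilde\psi_1/\tilde\psi_0)+n^{-5/6}Z$, with $Z$ an independent standard normal. The added noise removes lattice effects.
\end{enumerate}

\begin{theorem}\label{t:holder}
Assume $s_Q+s_g>d/2$.
\begin{enumerate}
\item[(a)] If $\Sigma_n^2$ satisfies (V+) on $\M$, the interval centered at $\Psi_n^{\rm jk}$ satisfies
\[
\sup_{P\in\M}\{\gamma-P(\Cn)\}\le Cn^{-\rho}+o(n^{-1/2}).
\]
\item[(b)] Let $\rho<1/2$, and let $\N$ be any neighborhood in $\M$ of a smooth interior point $P^\circ$. Suppose $\sup_\N\E_P|\Sigma_n^2-\Sigma^2(P)|=O(n^{-1/2})$. Then for every center $\Psi_n$ and all large $n$,
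\[
\sup_{P\in\N}\{\gamma-P(\Cn)\}\ge cn^{-\rho}.
\]
If $s_Q<d/2$, the same holds with $\N\cap\M(g^\circ)$ in place of $\N$ and $2s_Q/(2s_Q+d)$ in place of $\rho$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices \ref{a:upper} and \ref{a:lower}. The last sentence of (b) shows that undercoverage $o(n^{-1/2})$ can be out of reach even with a known propensity score, when the outcome regression is too rough to be learned at rate $n^{-1/4}$.

If $s_Q,s_g>d/2$, the targeted estimator with piecewise polynomial logistic fits satisfies (V+) on $\M$, with $J_g=\Dg$ (Appendix \ref{a:known}). In this range the results combine as follows. If $s_Q+s_g>3d/2$, the targeted interval centered at $\Psi_n^{\rm jk}$ satisfies Theorem \ref{t:anc}(b) with $\Delta=0$, and Corollary \ref{c:all}, at every smooth interior point. If $s_Q+s_g<3d/2$, no center brings its worst-case undercoverage down to order $n^{-1/2}$, even unconditionally.

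\section{Numerical illustration}\label{s:num}
Suppose that at $P^\circ$ the propensity score $g_1$ is a known constant and $Q_1=Q_0$ is constant. Then $\|\Dg\|/\Sigma^2=|1-2g_1|/\sqrt{g_1g_0}$. For $g_1<1/2$, the event $E_n$ in Theorem \ref{t:anc} is that the number of treated units falls below its median. Table \ref{tab} gives the two-term approximation $\gamma-2\Delta/\sqrt n$ to coverage on this half of the samples. The entries are values of the formula and do not come from a simulation.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
$g_1$ & Empirical & Substitution & Targeted\\
\midrule
0.25 & 94.1 & 94.5 & 95.0\\
0.10 & 92.8 & 93.9 & 95.0\\
0.05 & 91.6 & 93.3 & 95.0\\
\bottomrule
\end{tabular}
\caption{Approximate conditional coverage, in percent, of nominal 95\% intervals with $n=500$.}\label{tab}
\end{table}

\section{Discussion}\label{s:disc}
The propensity update in the variance TMLE of \cite{ji} has a specific inferential role. It makes the reported variance respond to the treatment assignment in the same way as observed information does. No choice of point estimator makes up for omitting it. The effect grows as positivity deteriorates, like $(ng_1)^{-1/2}$ in Section \ref{s:num}. It matters most when analyses are selected on the basis of an overlap diagnostic.

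Targeting also has a limit. When $\rho<1/2$, the efficiency bound itself is too small to calibrate any Wald interval to order $n^{-1/2}$. For example, with three covariates and $s_Q=s_g=2$, the minimax undercoverage has order $n^{-5/11}$. A more accurate estimator of $\Sigma^2$ cannot help in that case, and the interval has to be widened.

The results have several restrictions. The conditional statements are averages over priors on arbitrarily small neighborhoods, and we do not claim them pointwise. The positivity margin is fixed as $n$ grows. The center $\Psi_n^{\rm jk}$ uses the smoothness indices and is designed to prove attainability. At the boundary $\rho=1/2$ we obtain undercoverage $O(n^{-1/2})$ and leave open whether $o(n^{-1/2})$ is possible.

\begin{thebibliography}{99}
\bibitem{bhatt} R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 1978.
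\bibitem{bg} P. J. Bickel and J. K. Ghosh. A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. \emph{Ann. Statist.} 18, 1990.
\bibitem{buehler} R. J. Buehler. Some validity criteria for statistical inferences. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem{cattaneo} M. D. Cattaneo, M. H. Farrell, M. Jansson and R. P. Masini. Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators. arXiv:2301.00277.
\bibitem{stein} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{dgt} A. S. Dalalyan, G. K. Golubev and A. B. Tsybakov. Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34, 2006.
\bibitem{dj} G. Dhaene and K. Jochmans. Split-panel jackknife estimation of fixed-effect models. \emph{Rev. Econ. Stud.} 82, 2015.
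\bibitem{eh} B. Efron and D. V. Hinkley. Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. \emph{Biometrika} 65, 1978.
\bibitem{gl} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{holt} D. Holt and T. M. F. Smith. Post stratification. \emph{J. R. Stat. Soc. A} 142, 1979.
\bibitem{ji} Y. Ji, M. van der Laan and A. Hubbard. Targeted learning estimation of sampling variance for improved inference. arXiv:2505.10624.
\bibitem{li} Y. Li, A. Ertefaie and M. van der Laan. The V-fold jackknife for semiparametric inference: variance estimation, confidence intervals, and simultaneous confidence bands. arXiv:2607.22493.
\bibitem{mn} U. K. M\"uller and A. Norets. Credibility of confidence sets in nonstandard econometric problems. \emph{Econometrica} 84, 2016.
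\bibitem{nr} W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem{petersen} M. L. Petersen, K. E. Porter, S. Gruber, Y. Wang and M. J. van der Laan. Diagnosing and responding to violations in the positivity assumption. \emph{Stat. Methods Med. Res.} 21, 2012.
\bibitem{robins} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 2009.
\bibitem{royall} R. M. Royall and W. G. Cumberland. An empirical study of the ratio estimator and estimators of its variance. \emph{J. Amer. Statist. Assoc.} 76, 1981.
\bibitem{tran} L. Tran, M. Petersen, J. Schwab and M. J. van der Laan. Robust variance estimation and inference for causal effect estimation. arXiv:1810.03030.
\bibitem{ulfm} M. van der Laan and S. Gruber. One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. \emph{Int. J. Biostat.} 12, 2016.
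\bibitem{book} M. J. van der Laan and S. Rose. \emph{Targeted Learning in Data Science}. Springer, 2018.
\bibitem{zwet} W. R. van Zwet. A Berry--Esseen bound for symmetric statistics. \emph{Z. Wahrsch. Verw. Gebiete} 66, 1984.
\bibitem{xu} Y. Xu, S. Gruber and M. J. van der Laan. Investigating targeting strategies and truncation in TMLE for the average treatment effect under practical positivity violations. arXiv:2604.20059.
\end{thebibliography}

\appendix

\section{Theorems \ref{t:general} and \ref{t:anc}, and Corollary \ref{c:all}}\label{a:cond}
Throughout the appendices, $\Gamma(y,u)=\Phi(y+u)-\Phi(y-u)$. For $u\ge0$ we have $\Gamma(y,u)\le\Gamma(0,u)$. For $u$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{e:gauss}
c\min(1,y^2)\le\Gamma(0,u)-\Gamma(y,u)\le C\min(1,y^2).
\end{equation}

\subsection{The posterior along the path}
Reparametrize the path by $\psi=\Psi(P_t)$. Four derivatives of the log density remain bounded, and the prior density, still written $\pi$, remains $C^2$. Since $\pi\ge0$ has a bounded second derivative, $\pi'^2\le C\pi$. Thus $\sqrt\pi$ is Lipschitz and $\pi$ has finite Fisher information.

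Let $\ell(\psi)$ be the log likelihood on the image of $[-2T,2T]$, with maximizer $\hat\psi=\Psi(P_{\hat t})$. Let $\Omega_n$ be the event that $-\ell''\ge cn$ throughout this interval and that $\hat\psi$ is interior. For small $T$, Hoeffding's inequality and the bounded third derivative give $P_t(\Omega_n^c)\le Ce^{-cn}$ and $\hat\psi-\psi=O_*(n^{-1/2})$, uniformly in $|t|\le T$. On $\Omega_n$ put
\[
V=-\frac n{\ell''(\hat\psi)}=\frac{\Sigma_{\hat t}^4}{-P_n\dot D_{\hat t}},\qquad \omega=\min\Big\{1,\frac1{n\pi(\hat\psi)}\Big\},
\]
and put $V=\omega=1$ otherwise. Then $c\le V\le C$ and $\omega\ge c/n$. Since $\hat t-t=P_nD_t/\Sigma_t^2+O_*(1/n)$, a Taylor expansion gives $V=\Sigma_t^2+P_nJ_t^{\rm obs}+O_*(1/n)$. With (V), this yields
\begin{equation}\label{e:ratio}
\E_\Pi\big|\sqrt n(\Sigma_n^2/V-1)-G_n\big|\to0 .
\end{equation}
The Lipschitz property of $\sqrt\pi$ gives $\omega\{1+n\pi(\psi)\}\le3+Cn(\hat\psi-\psi)^2$ on $\Omega_n$. Hence
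\begin{equation}\label{e:omega}
\E_\Pi\omega\le C\int\frac{\pi}{1+n\pi}+Ce^{-cn}=O(1/n).
\end{equation}

Let $x=\sqrt{n/V}(\psi-\hat\psi)$, and suppose $\omega$ is below a small constant. Taylor's theorem and the strong concavity of $\ell$ give
\[
e^{\ell(\psi)-\ell(\hat\psi)}=e^{-x^2/2}(1+a_3x^3)+O(n^{-1}e^{-cx^2}),\qquad
\frac{\pi(\psi)}{\pi(\hat\psi)}=1+a_1x+O(\omega x^2),
\]
with $a_1^2+a_3^2\le C\omega$. Points outside the parameter interval have $|x|\ge c\sqrt n$, because $\pi(\hat\psi)>0$. Multiplying and normalizing, the posterior density of $x$ on $\mathbb R$ is
\begin{equation}\label{e:post}
\phi(x)(1+a_1x+a_3x^3)+O(\omega e^{-cx^2}).
\end{equation}

\subsection{Proof of Theorem \ref{t:general}}
In the scale of $x$, the Wald interval has center $y=\sqrt{n/V}(\Psi_n-\hat\psi)$ and half-length $u=z\Sigma_n/\sqrt V$. Put $\bar y=\min(1,|y|)$ and $\bar u=\min(1,|u-z|)$. The odd terms in \eqref{e:post} integrate to zero over an interval centered at zero, so they contribute $O(\sqrt\omega\,\bar y)$. Since $\Gamma$ and its derivatives are bounded,
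\[
\Gamma(y,u)-\Gamma(0,u)=\Gamma(y,z)-\Gamma(0,z)+O(\bar y\bar u).
\]
Apply \eqref{e:gauss} at $u=z$, and absorb the terms linear in $\bar y$ into the quadratic one. This gives
\begin{equation}\label{e:sandwich}
-C(\bar y^2+\omega+\bar u^2)\le\Pi(\Cn\mid\text{data})-\Gamma(0,u)\le C(\omega+\bar u^2).
\end{equation}
These inequalities hold trivially when $\omega$ is not small.

By \eqref{e:ratio}, the variables $\xi_n=\sqrt n(u^2/z^2-1)$ are uniformly integrable. Therefore
\[
\E_\Pi\min(|\xi_n|/\sqrt n,\ \xi_n^2/n)=o(n^{-1/2}).
\]
A constant times this minimum bounds both $\bar u^2$ and $|\Gamma(0,u)-\gamma-z\phi(z)\xi_n/\sqrt n|$. Integrating the upper bound in \eqref{e:sandwich} over $E$, and using \eqref{e:ratio} and \eqref{e:omega}, proves \eqref{e:main}.

Suppose next that $\Pi(\Cn)\ge\gamma-o(n^{-1/2})$. Apply \eqref{e:main} to $E^c$ and subtract it from $\Pi(\Cn)$. Since $\E_\Pi G_n=0$, this gives the reverse inequality for $E$. This covers the first alternative in (C).

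For the second alternative, let $\bar\psi$ be the posterior mean. The van Trees inequality \cite{gl} states that
\[
\E_\Pi(\bar\psi-\psi)^2\ge\frac{\{\E_\Pi\partial_t\Psi(P_t)\}^2}{n\E_\Pi P_tD_t^2+I(\pi)},
\]
where $I(\pi)$ is the Fisher information of the prior for $t$. By \eqref{e:path}, $n\E_\Pi(\bar\psi-\psi)^2\ge\E_\Pi\Sigma_t^2-O(1/n)$. Hence
\[
n\E_\Pi(\Psi_n-\bar\psi)^2=n\E_\Pi(\Psi_n-\psi)^2-n\E_\Pi(\bar\psi-\psi)^2=o(n^{-1/2}).
\]
By \eqref{e:post}, the posterior mean of $x$ is $O(\sqrt\omega)$ when $\omega$ is small. So $\bar y^2\le C\{n(\Psi_n-\bar\psi)^2+\omega\}$. The lower bound in \eqref{e:sandwich} now gives $\Pi(\Cn)\ge\gamma-o(n^{-1/2})$, which is the case already treated. \qed

\subsection{Proof of Theorem \ref{t:anc}}
We first identify the propensity component of observed information. For bounded $h\in T_g$ we have $P_th=0$ for all $t$, since the path fixes $g$. Differentiating once and twice gives $P_t(hD_t)=0$ and $P_t\{h(D_t^2+\dot D_t)\}=0$. Also, $\E(D_t^2\mid A,W)$ equals $\sum_a\one_ac_a^2v_a/g_a^2$ plus a function of $W$. Comparing with \eqref{e:Dg},
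\begin{equation}\label{e:flip}
(J_t^{\rm obs})_g=(\dot D_t)_g=-(D_t^2)_g=\Dg\qquad\text{at }P_t .
\end{equation}

Let $E$ be ancillary. A bounded $h\in T_q$ is the score of a path through $P_t$ in $\M(g^\circ)$. Differentiating the probability of $E$ along that path gives $\E_{P_t}(\one_E P_nh)=0$. This extends to all of $T_q$ by $L^2$ approximation.

Let $h^\circ=(J_g-\Dg)/\Sigma^2$ at $P^\circ$, and put $S_n=\sqrt nP_nh^\circ$. By \eqref{e:flip} and continuity in $t$,
\begin{equation}\label{e:reduce}
\sup_n\ \sup_{E\ \rm ancillary}\big|\E_\Pi(G_n\one_E)-\E_\Pi(S_n\one_E)\big|\to0\qquad\text{as }T\to0 .
\end{equation}
Under $P_t$, the variable $S_n$ is centered and asymptotically normal, with variance $\sigma_t^2=P_t(h^\circ)^2$. So $|\E_{P_t}(S_n\one_E)|\le\frac12\E_{P_t}|S_n|\to\phi(0)\sigma_t$. Part (b) follows from the equality in Theorem \ref{t:general}, \eqref{e:reduce} and dominated convergence.

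For (a), let $U_n$ be the randomized probability integral transform of $S_n$ under its conditional law given $W_1,\dots,W_n$. That law depends only on $g^\circ$, so $E_n=\{U_n\le1/2\}$ is ancillary with probability $1/2$. If $h^\circ\ne0$, the conditional Lindeberg theorem gives $U_n-\Phi(S_n/\sigma_t)\to0$ in probability. Hence $\E_{P_t}(S_n\one_{E_n})\to-\phi(0)\sigma_t$, which is trivially true if $h^\circ=0$. Now apply \eqref{e:main} and \eqref{e:reduce}. \qed

\subsection{Proof of Corollary \ref{c:all}}
By \eqref{e:flip}, the function $h=(J-J^{\rm obs})/\Sigma^2$ at $P^\circ$ lies in $T_q$. Choose $\tilde h=h_W(W)+b(A,W)(Y-Q_A)\in T_q$, smooth in $W$, with $\|h-\tilde h\|$ as small as desired. Perturb $f$ to $f(1+rh_W)$ and $\logit Q_a$ to $\logit Q_a+rb(a,\cdot)$. Let $P_{t,r}$ be the path \eqref{e:ode} through the perturbed distribution. It is smooth in $(t,r)$ and lies in $\N$ for $|t|,|r|\le T$, if $T$ is small.

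Give $t$ and $r$ independent priors $\pi$. The bounds in the proof of Theorem \ref{t:general} are uniform in $r$, so $d_n(E)=-z\phi(z)\E(G_n\one_E)+o(1)$ uniformly in $E$. Let $h_{t,r}$ be the score for $r$. Integration by parts gives
\[
\big|\E(\one_E\sqrt nP_nh_{t,r})\big|=n^{-1/2}\Big|\iint\pi(t)\pi'(r)P_{t,r}(E)\,dr\,dt\Big|=O(n^{-1/2}).
\]
By continuity, $\|G_n-\sqrt nP_nh_{t,r}\|_2\to\|h-\tilde h\|$ as $T\to0$, uniformly in $n$. This proves the first claim. Events as in the second claim would have $d_n(E_n)\ge c^2$ under every prior on $\N$. \qed

\section{Theorem \ref{t:known} and the variance estimators}\label{a:known}
Let $e_n=\sup_\N\E\sum_a\|\hat Q_a-Q_a\|^2=o(n^{-1/2})$. Given the training half,
\[
\hat U_a-U_a=(1-\one_a/g_a)(\hat Q_a-Q_a)\in T_g,
\]
and $T_g$ is orthogonal to $U_0$ and $U_1$. Write $\sqrt n(P_n\hat U_a-\psi_a)=L_a+R_a$ with $L_a=\sqrt nP_n(U_a-\psi_a)$. Treating each half in turn gives $\E L_{a'}R_a=0$ for both $a'$, $\E R_a^2\le Ce_n$, and $L_a,R_a=O_*(1)$. Expanding the logarithm,
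\[
\sqrt n(\Psi_n-\Psi)=\sum_ac_a\Big\{L_a+R_a-\frac{(L_a+R_a)^2}{2\psi_a\sqrt n}\Big\}+O_*(1/n).
\]
Third moments of $(L_0,L_1)$ are $O(n^{-1/2})$. Hence $n\E(\Psi_n-\Psi)^2=\Sigma^2+O(e_n+\sqrt{e_n/n}+1/n)$, which proves (C).

Each estimated moment in Section \ref{s:review} is a cross-fitted average of bounded terms that are Lipschitz in the fits. Its conditional bias is at most a constant times the squared $L^2$ error of the fits. For $\hat m_l$ this follows from Taylor's theorem, and for $P_n\hat U_a\hat U_{a'}$ it follows from the orthogonality above. So each moment differs from the same average at the true nuisance functions by $O(e_n+\sqrt{e_n/n})$ in $L^1$. By boundedness, its mean squared error is $O(e_n+1/n)$. The delta method now gives (V).

The empirical estimator has $J=D^{*2}-\Sigma^2$, so $J_g=-\Dg$ by \eqref{e:flip}. For the other two, only the terms multiplied by $\iota$ project on $T_g$, and the chain rule gives $J_g=\iota\Dg$. \qed

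Now let $g$ be estimated and take $\iota=1$, with fits clipped to $[\varepsilon,1-\varepsilon]$. The conditional bias is again quadratic in the nuisance errors. If these errors are $O_*(n^{-1/4-c})$ in $L^2(P)$, the same argument with Bernstein's inequality gives (V+). By \eqref{e:approx} and \eqref{e:coef} below, the logistic fit of $Q_a$ on $k$ cubes has error $O_*(k^{-\alpha}+\sqrt{k/n})$. The same proof applies to $g_1$, with $\beta$ in place of $\alpha$. Optimizing $k$ gives the required rate when $\alpha,\beta>1/2$.

\section{Theorem \ref{t:holder}(a)}\label{a:upper}
All bounds are uniform over $\M$. Put $\delta=\sqrt{k/n}$, so that $n^{-1/2}\le\delta\le n^{-c}$ for large $n$. The constants $c,C$ in the three lemmas do not depend on $M$ once $n$ is large. We assume that $q!$ divides $n$. Dropping a bounded number of observations changes the normalization and $P_nJ_P$ only by $O(1/n)$.

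\subsection{The population fit}
Let $\vartheta_j$ be the population logistic coefficient in cube $C_j$ for arm $a$. The population loss, multiplied by $k$, is at least $c|\vartheta|$ and is bounded at zero. So $\vartheta_j$ is bounded, and we take $M_0\ge\sup|\vartheta_j|+1$. This loss is strongly convex on bounded sets. Its gradient at the Taylor polynomial of $\logit Q_a$ is $O(k^{-\alpha})$.

Write $Q_{a,k}$ for the population fit, $v_{a,k}=Q_{a,k}(1-Q_{a,k})$ and $\psi_{a,k}=\E Q_{a,k}$. Let $w_a$ be the projection of $1/g_a$ on the piecewise polynomials in $L^2(g_av_{a,k}\,dP)$. Put $r_a=Q_a-Q_{a,k}$ and $u_a=1/g_a-w_a$. Strong convexity and the equivalence of norms on polynomials give
\begin{equation}\label{e:approx}
\sup|r_a|\le Ck^{-\alpha},\qquad\sup|u_a|\le Ck^{-\beta}.
\end{equation}
Define
\[
D_{a,k}=\one_aw_a(Y-Q_{a,k})+Q_{a,k}-\psi_{a,k},\quad D_k=\sum_ac_aD_{a,k},\quad\sigma_k^2=PD_k^2,\quad \eta_k^2=\sum_a\|u_a\|^2 .
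\]

\begin{lemma}\label{l:pop}
We have $|\psi_{a,k}-\psi_a|\le Ck^{-\alpha}\eta_k$ and $\sigma_k^2\le\Sigma^2-c\eta_k^2+Ck^{-2\alpha}$. Moreover $\sigma_k^2-\Sigma^2\to0$.
\end{lemma}
\begin{proof}
The score equations give $\E(g_aw_ar_a)=0$. So $\psi_a-\psi_{a,k}=\E(g_au_ar_a)$, which proves the first claim. Conditioning on $(A,W)$ and then on $W$,
\[
\sigma_k^2=\sum_ac_a^2\E(g_av_aw_a^2)+\E\Var\Big(\sum_ac_a\one_aw_ar_a\Bigm|W\Big)+\Var\sum_ac_a(Q_a-g_au_ar_a).
\]
The second term is $O(k^{-2\alpha})$. The third is $\Var\sum_ac_aQ_a+O(k^{-\alpha}\eta_k)$. For the first,
\[
\E(g_av_aw_a^2)=\E(v_a/g_a)-\E(g_av_au_a^2)-2\E(g_av_au_aw_a).
\]
The last expectation is $O(k^{-\alpha}\eta_k)$, because $\E(g_av_{a,k}u_aw_a)=0$. Since $\sum_ac_a^2\E(g_av_au_a^2)\asymp\eta_k^2$, the remaining claims follow.
\end{proof}

\subsection{Expansion of the jackknife}
Let $R^{(i)}$ denote a statistic $R$ with $O_i$ replaced by an independent copy. Let $R_{[2]}$ denote the second-order component of its Hoeffding decomposition.

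\begin{lemma}\label{l:jack}
Before clipping, $\sqrt n(\tilde\psi_a-\psi_{a,k})=\sqrt nP_nD_{a,k}+R+O_*(1/n)$. Here $R$ has mean zero, is a sum of functions of at most $q$ observations, and satisfies
\begin{equation}\label{e:R}
\|R-R^{(i)}\|_p\le C_p\delta/\sqrt n\quad\text{for all }i,p,\qquad\|R-R_{[2]}\|_2\le C\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
We first reduce each cube to a polynomial in sample means, as in \cite{bhatt}. Put
\[
S_j(\vartheta)=kP_n\{\one_{C_j}\one_ab\,(Y-\expit b^\top\vartheta)\},\qquad T_j(\vartheta)=kP_n(\one_{C_j}\expit b^\top\vartheta),
\]
so that $\hat\psi_a=k^{-1}\sum_jT_j(\hat\vartheta_j)$. Let $\zeta_j$ collect, after centering, $kP_n\one_{C_j}$ and all derivatives of $S_j$ and $T_j$ of order at most $q$ at $\vartheta_j$. Bernstein's inequality gives $\zeta_j=O_*(\delta)$.

If $|\zeta_j|$ is below a small constant, derivatives of each fixed order are bounded and the Jacobian of $S_j$ is uniformly negative definite near $\vartheta_j$. By concavity of the likelihood, $\hat\vartheta_j$ is then the root of $S_j$, and
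\begin{equation}\label{e:coef}
|\hat\vartheta_j-\vartheta_j|\le C|\zeta_j| .
\end{equation}
Replacing $S_j$ by its Taylor polynomial of degree $q$ moves the root by $O(|\zeta_j|^{q+1})$. By the implicit function theorem, the new root is a smooth function of $\zeta_j$ with bounded derivatives. Hence
\begin{equation}\label{e:poly}
T_j(\hat\vartheta_j)=\E T_j(\vartheta_j)+\sum_{r=1}^qH_{j,r}(\zeta_j)+O(|\zeta_j|^{q+1}).
\end{equation}
Each $H_{j,r}$ is a homogeneous polynomial of degree $r$, with bounded coefficients that do not depend on the sample size. Both \eqref{e:coef} and \eqref{e:poly} also hold when $|\zeta_j|$ is not small, since $|\hat\vartheta_j|\le M_0$ and $|T_j|\le C(1+|\zeta_j|)$.

Put $H_r=k^{-1}\sum_jH_{j,r}(\zeta_j)$. The linear term is $H_1=P_nD_{a,k}$, and the averaged remainder is $O_*(\delta^{q+1})=O_*(n^{-2})$. Moments of order $r\le q$ of a centered sample mean are polynomials in $1/n$, of degree at most $q-1$ and with no constant term. The weights $(-1)^{l-1}\binom ql$ sum to one and annihilate $l,\dots,l^{q-1}$. The jackknife therefore keeps $H_1$ and removes the means of $H_2,\dots,H_q$ exactly. Let $R$ be $\sqrt n$ times the jackknife combination of $\sum_{r\ge2}H_r$.

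Delete the contribution of $O_i$ from the sums, keeping $n$ and the centering fixed. Only the cube containing $W_i$ is affected, and its $\zeta_j$ changes by at most $C\delta^2$. The reduced vectors are independent of $O_i$, are $O_*(\delta)$, and have mean $O(1/n)$. So $H_r$ changes by $O_*(\delta^{r-1}/n)$. For $r=2$, the conditional mean of the change given $O_i$ is $O(\delta^2/n)$. The same bounds hold in each block.

This proves the first part of \eqref{e:R}. By the Efron--Stein inequality, the centered terms with $r\ge3$ contribute $O(\delta^2)$ to $R$ in $L^2$. The first Hoeffding component of the terms with $r=2$ is also $O(\delta^2)$. This proves the second part.
\end{proof}

\subsection{Normal approximation}
\begin{lemma}\label{l:fourier}
Let $R$ have the properties in Lemma \ref{l:jack}, let $L=\sqrt nP_nD_k$, let $B$ be a constant, and let $h$ be bounded with $Ph=0$. Put $X_\pm=\pm(B+L+R)+P_nh+n^{-1/3}Z$. Then
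\[
\sup_x\Big|\tfrac12\sum_\pm P(X_\pm\le x)-\Phi(x/\sigma_k)\Big|\le C(\delta^2+B^2+n^{-2/3}).
\]
\end{lemma}
\begin{proof}
For an index set $I$, let $L_I=n^{-1/2}\sum_{i\in I}D_k(O_i)$. Suppose $F$ is a sum of functions that each involve at most $r$ of the observations in $I$, and any of the others. For $|u|\le c\sqrt n$,
\begin{equation}\label{e:lowdeg}
|\E(e^{iuL_I}F)|\le C_re^{-cu^2|I|/n}\|F\|_2 .
\end{equation}
To see this, let $\chi=\E e^{iuD_k/\sqrt n}$, so that $1-|\chi|^2\ge cu^2/n$. The Hoeffding components of $e^{iuL_I}$ of order at most $r$ have total squared norm $\Pr\{\mathrm{Bin}(|I|,1-|\chi|^2)\le r\}\le2^re^{-cu^2|I|/n}$. The higher components are orthogonal to $F$.

Put $R_\pm=\pm R+P_nh$, and let $R_I$ be $R_\pm$ minus its conditional mean given the observations outside $I$. Burkholder's inequality and \eqref{e:R} give $R_I=O_*(\delta\sqrt{|I|/n})$. In particular $R_\pm=O_*(\delta)$.

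For $\log n\le|u|\le n^{2/5}$ we isolate a subsample, following \cite{zwet}. Take $|I|=\lceil n\log^2n/u^2\rceil$, so that $uR_I=O_*(\delta\log n)$. Expand $e^{iuR_I}$ to a fixed order $N$, large enough that the remainder is $O_*(n^{-2})$. Applying \eqref{e:lowdeg} to each term gives $|\E e^{iuX_\pm}|=O(n^{-2})$. For $|u|>n^{2/5}$, the factor $\exp(-n^{-2/3}u^2/2)$ from $Z$ makes the contribution negligible.

For $|u|\le\log n$, expand $e^{iuR_\pm}$ to order $N$ and use \eqref{e:lowdeg} with all indices. The terms of order at least two, and the first-order term in $R-R_{[2]}$, contribute $O(\delta^2|u|e^{-cu^2})$. Write $R_{[2]}=\sum_{i<j}R_{ij}$ with degenerate $R_{ij}$, so that $\sum\|R_{ij}\|_2\le Cn\delta$. Expanding the one or two relevant factors of $e^{\pm iuL}$ gives
\begin{align*}
\E e^{\pm iuL}&\simeq e^{-u^2\sigma_k^2/2}\{1\mp iu^3PD_k^3/(6\sqrt n)\},\\
\E(e^{\pm iuL}P_nh)&\simeq\pm iu\,e^{-u^2\sigma_k^2/2}P(hD_k)/\sqrt n,\\
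\E(e^{\pm iuL}R_{[2]})&\simeq-u^2e^{-u^2\sigma_k^2/2}\,n^{-1}\sum_{i<j}\E\{R_{ij}D_k(O_i)D_k(O_j)\}.
\end{align*}
Each $\simeq$ has error $O(\delta^2|u|e^{-cu^2})$, since $n^{-1/2}\le\delta$. Thus
\[
\E e^{iu(\pm L+R_\pm)}=e^{-u^2\sigma_k^2/2}\{1\pm(b_2u^2+b_3u^3)\}+O(\delta^2|u|e^{-cu^2}+|u\delta|^N),
\]
with complex $b_2,b_3=O(\delta)$ that do not depend on the sign. Multiply by $\exp(\pm iuB-n^{-2/3}u^2/2)$ and average over the sign. The first-order terms cancel. The result differs from $e^{-u^2\sigma_k^2/2}$ by
\[
O\{(\delta^2+B^2+n^{-2/3})|u|e^{-cu^2}+|u\delta|^N\}.
\]
By Fourier inversion, the uniform distance between the two distribution functions is at most the integral of the absolute difference of their characteristic functions divided by $|u|$. This proves the lemma.
\end{proof}

\subsection{Completion of the proof}
If $\kappa=2\alpha$, then $nk^{-2\alpha}\le M^{-2\alpha}$. Otherwise $\kappa\le\alpha+\beta+1/2$, and \eqref{e:approx} gives $nk^{-2\alpha}\eta_k^2\le C\delta^2$. In both cases $k^{-2\alpha}\le\delta^2$, and $\sqrt n(\psi_{a,k}-\psi_a)=O(n^{-c})$ by Lemma \ref{l:pop}.

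Expand the logarithm to second order. Up to $O_*(n^{-1/2-c})$, the quadratic terms are bounded multiples of $\sqrt n(P_nD_{a,k})^2$. Each of these is a constant of order $n^{-1/2}$, plus a degenerate $U$-statistic satisfying \eqref{e:R}, plus $O_*(1/n)$. Therefore
\[
\sqrt n(\Psi_n^{\rm jk}-\Psi)=B+L+R+n^{-1/3}Z+O_*(n^{-1/2-c}),\qquad B^2\le C(nk^{-2\alpha}\eta_k^2+1/n),
\]
with $R$ as in Lemma \ref{l:fourier}. By (V+), $\Sigma_n=\Sigma+P_nJ_P/(2\Sigma)+O_*(n^{-1/2-c})$. Take $h=-zJ_P/(2\Sigma)$. Markov's inequality with a high moment gives
\[
1-P(\Cn)\le\sum_\pm P(X_\pm>z\Sigma-n^{-1/2-c/2})+O(1/n).
\]
Lemmas \ref{l:fourier} and \ref{l:pop} then give
\[
\gamma-P(\Cn)\le(Cnk^{-2\alpha}-c)\eta_k^2+C\delta^2+o(n^{-1/2}).
\]
If $\kappa=2\alpha$, the first term is nonpositive for large $M$. Otherwise it is at most $C\delta^2$. Finally, $\delta^2=O(n^{-\rho})$. \qed

\section{Theorem \ref{t:holder}(b)}\label{a:lower}

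\subsection{The prior}
Let $P_t$ be the path \eqref{e:ode} through $P^\circ$, with $T$ small. Divide $[0,1]^d$ into $K$ equal cubes $C_j$, where $K\le n$ grows like a positive power of $n$. Put $m=n/K$. We choose $K$ and amplitudes $\theta>0$, $\eta\ge0$ in Appendix \ref{a:choice}. Both amplitudes will tend to zero, each nonzero amplitude will be at least $cn^{-1/2}$, and
\[
\lambda:=m\max(\theta,\eta)^2\quad\text{and}\quad\sqrt K\mu,\quad\text{where }\mu:=m\theta\eta,
\]
will be below small constants. The constants $c,C$ below do not depend on these choices.

Let $\chi_0\ne0$ be smooth and supported in $(0,2^{-N})^d$. Let $\nu(i)$ be the binary digit sum of $i$, and let $\mathbf e$ be the first coordinate vector. Using Prouhet's signs, define
\[
\chi(u)=\sum_{0\le i<2^N}(-1)^{\nu(i)}\chi_0(u-i2^{-N}\mathbf e).
\]
Every odd function of $\chi$ is an $N$-fold finite difference, so it is orthogonal to polynomials of degree below $N$. Let $\chi_j$ be $\chi$ rescaled to $C_j$. For large $N$, Taylor expansion in $w$ gives
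\begin{equation}\label{e:odd}
K\int_{C_j}H(w,\chi_j(w))\,dw=O(n^{-3})
\end{equation}
whenever $H$ is odd in its second argument and has $N$ bounded derivatives in $w$.

For $\tau\in[-1,1]$, obtain $(\theta_\tau,\eta_\tau)$ from $(\theta,\eta)$ by multiplying the smaller entry by $\tau$, breaking a tie arbitrarily. For signs $s=(s_j)$ and $w\in C_j$, define the density
\[
p_{t,\tau,s}=p_t\,(1+s_j\chi_j\xi_{t,\tau}),\qquad
\xi_{t,\tau}=\theta_\tau\frac{y-Q_{a,t}}{v_{a,t}}+\eta_\tau\frac{a-g_1}{g_1g_0}.
\]
Its covariate density is $f_t$, its propensity score is $g_1+s_j\chi_j\eta_\tau$, and its outcome regression is
\[
Q_{a,t}+\frac{s_j\chi_j\theta_\tau}{1+s_j\chi_j\eta_\tau(2a-1)/g_a}.
\]
It lies in $\N$ for large $n$ if $\theta\le b_0K^{-\alpha}$ and $\eta\le b_0K^{-\beta}$, where $b_0$ is a small constant. Under the prior, $t\sim\pi$ is independent of the independent uniform signs $\tau,s_1,\dots,s_K$. Write $P=P_{t,\tau,s}$.

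By \eqref{e:odd}, the moments $m_l$ of Section \ref{s:review} equal their even parts in $\chi_j$ up to $O(n^{-3})$. In particular $\Psi(P)=\bar\Psi(t,\tau)+O(n^{-3})$, where
\begin{equation}\label{e:psibar}
\bar\Psi(t,\tau)=\Psi(P_t)-\tau\theta\eta\Big\{\sum_{a,j}\int\frac{\chi_j^2f_t}{\psi_a(P_t)g_a}+o(1)\Big\}.
\end{equation}
The expression in braces is at least $c$. Also $\partial_t\bar\Psi=\Sigma_t^2+O(\theta\eta)$ and $\partial_t^2\bar\Psi=O(1)$. When $\eta=0$, $\Sigma^2(P)-\Sigma_t^2$ equals
\[
\theta^2\sum_j\int\chi_j^2\Big\{\frac{1-1/g_1}{\psi_1^2}+\frac{1-1/g_0}{\psi_0^2}-\frac2{\psi_1\psi_0}\Big\}f_t+O(n^{-3}),
\]
and here the expression in braces is at most $-2$. A nonzero $\eta$ adds $O(\theta\eta+\eta^2)$. So for $\tau=\pm1$,
\begin{equation}\label{e:sigdrop}
\Sigma^2(P)\le\Sigma_t^2-c\theta^2+C\eta^2 .
\end{equation}

\subsection{The mixture likelihood}
After averaging over $s$, the log likelihood is $\ell(t,\tau)=\sum_i\log p_t(O_i)+\sum_j\ell_j(t,\tau)$, where
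\[
\ell_j=\tfrac12\sum_{i:W_i\in C_j}\log\{1-(\chi_j\xi_{t,\tau})^2(O_i)\}+\log\cosh M_j,\qquad
M_j=\sum_{i:W_i\in C_j}\artanh\{(\chi_j\xi_{t,\tau})(O_i)\}.
\]
Under any member of the family, \eqref{e:odd} shows that $M_j$ and its $t$-derivatives have mean $O(\lambda)$, and that their $\tau$-derivatives have mean $O(\mu)$. By Bernstein's inequality these variables are $O_*(\sqrt\lambda)$ and $O_*(\mu/\sqrt\lambda)$, respectively. The same holds for their suprema over $t$, because $\sup|F|\le C\int(|F|+|F'|)$. Now $|\tanh x|\le|x|$, and the higher derivatives of $\log\cosh$ are bounded. So for $r\le3$, uniformly in $\tau'$,
\begin{equation}\label{e:lj}
\sup_{t'}|\partial_t^r\ell_j(t',\tau')|=O_*(\lambda),\qquad\sup_{t'}|\partial_t^r\partial_\tau\ell_j(t',\tau')|=O_*(\mu).
\end{equation}

Let $\E'_\tau$ denote expectation given $(t,\tau)$ and the cube labels of all observations. The cubes are then independent, and the law of the labels does not depend on $\tau$. The $t$-score of cube $j$ is $S_j+\partial_t\ell_j$, where $S_j=\sum_{i:W_i\in C_j}\partial_t\log\{p_t(O_i)/P_t(C_j)\}$. Each single observation in the cube has law $P_t(\cdot\mid C_j)$. Hence, at the true parameters,
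\begin{equation}\label{e:centered}
\E'_\tau S_j=\E'_\tau\partial_t\ell_j=\E'_\tau\partial_\tau\ell_j=0 .
\end{equation}
Let $I_j$ be the sum of the variances of the terms of $S_j$. Differentiating the first identity in $t$ gives $\E'_\tau\{S_j(S_j+\partial_t\ell_j)\}=I_j$. Differentiating the second then gives
\[
\E'_\tau\partial_t^2\ell_j=-\E'_\tau(\partial_t\ell_j)^2+\E'_\tau S_j^2-I_j .
\]
Given $s_j$, the terms of $S_j$ are independent with mean $O(n^{-3})$, by \eqref{e:odd}. So $\E'_\tau S_j^2-I_j=O(n^{-4})$. Conditional independence and \eqref{e:lj} yield
\begin{equation}\label{e:curv}
\Big\|\sum_j\partial_t^2\ell_j(t,\tau)\Big\|_2\le C(K\lambda^2+\sqrt K).
\end{equation}

\subsection{The posterior given $\tau$}
Let $\tilde t$ minimize $|P_nD_0-P_{t'}D_0|$ over $|t'|\le T$. The map $t'\mapsto P_{t'}D_0$ has derivative bounded away from zero, so \eqref{e:odd} gives $\tilde t-t=O_*(n^{-1/2})$. Put $\tilde\Sigma=\Sigma_{\tilde t}$ and
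\[
x=\sqrt n\,\tilde\Sigma\,(t-\tilde t)-\frac{\partial_t\ell(\tilde t,\tau)}{\sqrt n\,\tilde\Sigma},\qquad
\hat\Psi_\tau=\bar\Psi(\tilde t,\tau)+\frac{\partial_t\ell(\tilde t,\tau)}n .
\]
Since $\theta\eta\le\sqrt K/n\le n^{-1/2}$, a Taylor expansion of $\bar\Psi$ gives
\begin{equation}\label{e:x}
\sqrt n\{\Psi(P)-\hat\Psi_\tau\}/\tilde\Sigma=x+O_*(n^{-1/2}).
\end{equation}

For every Borel set $B$, Stein's equation $F'(x)-xF(x)=\one_B(x)-\int_B\phi$ has a Lipschitz solution with $|F|\le2$ \cite[Chapter 2]{stein}. Integrate by parts against the posterior density of $t$ given the data and $\tau$. This bounds the expected total variation distance between the posterior law of $x$ and the standard normal law by
\[
Cn^{-1/2}\,\E\Big|\frac{\pi'(t)}{\pi(t)}+\int_{\tilde t}^t\{\partial_t^2\ell(t',\tau)+n\tilde\Sigma^2\}\,dt'\Big| .
\]
By \eqref{e:odd} and \eqref{e:lj}, the integrand equals $\sum_j\partial_t^2\ell_j(t,\tau)+O_*(\sqrt n)$ uniformly between $\tilde t$ and $t$. By \eqref{e:curv} and the Cauchy--Schwarz inequality, the expected distance is at most
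\begin{equation}\label{e:tv}
C(n^{-1/2}+\lambda^2K/n).
\end{equation}

\subsection{The two posterior centers are separated}
Suppose $\eta>0$. By \eqref{e:lj} and \eqref{e:centered}, the Fisher information for $\tau$ is at most $CK\mu^2$. The laws of the data at $\tau=1$ and $\tau=-1$ are therefore within total variation distance $C\sqrt K\mu$. If $\sqrt K\mu$ is small, then with probability at least $0.9$ both signs have posterior probability at least $1/4$.

Let $G(t')=\sum_j\{\partial_t\ell_j(t',1)-\partial_t\ell_j(t',-1)\}$. By \eqref{e:centered},
\[
\E'_\tau\partial_t\ell_j(t,-\tau)=\int_{-\tau}^{\tau}\E'_{\tau'}\{\partial_t\ell_j(t,-\tau)\,\partial_\tau\ell_j(t,\tau')\}\,d\tau' .
\]
So \eqref{e:lj} gives $\E|\E'_\tau G(t)|\le CK\lambda\mu$. It also gives $\|G(t)-\E'_\tau G(t)\|_2\le C\sqrt K\mu$ and $\E|G(\tilde t)-G(t)|\le CK\mu/\sqrt n$. Since $K\mu=n\theta\eta$,
\[
\E|G(\tilde t)|/n\le C\theta\eta\{\lambda+o(1)\}.
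\]
Now $\hat\Psi_1-\hat\Psi_{-1}=\bar\Psi(\tilde t,1)-\bar\Psi(\tilde t,-1)+G(\tilde t)/n$. If $\lambda$ is small, \eqref{e:psibar} and Markov's inequality give $|\hat\Psi_1-\hat\Psi_{-1}|\ge c\theta\eta$ with probability at least $0.9$.

\subsection{Coverage and the choice of amplitudes}\label{a:choice}
Put $u=z\Sigma_n/\tilde\Sigma$ and $y_\tau=\sqrt n(\Psi_n-\hat\Psi_\tau)/\tilde\Sigma$. Fix $\epsilon>0$. The error in \eqref{e:x} exceeds $n^{-1/2+\epsilon}$ with probability $O(1/n)$. So by \eqref{e:tv}, the average coverage under the prior satisfies
\[
\E P(\Cn)\le\E\Gamma(y_\tau,u)+C\lambda^2K/n+O(n^{-1/2+\epsilon}).
\]
The assumption on $\Sigma_n^2$ and \eqref{e:sigdrop} give $u\to z$ in probability and $\E(u-z)\le-c\theta^2+C\eta^2+O(n^{-1/2})$. By concavity, $\Gamma(0,u)\le\gamma+2\phi(z)(u-z)$.

If $\eta>0$, then with probability at least $1/2$ both signs have posterior probability at least $1/4$, $u\in[z/2,2z]$, and $\max_\tau|y_\tau|\ge c\sqrt n\theta\eta$. By \eqref{e:gauss}, $\E\Gamma(y_\tau,u)\le\E\Gamma(0,u)-cn\theta^2\eta^2$. This is also true when $\eta=0$. Altogether,
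\begin{equation}\label{e:final}
\gamma-\E P(\Cn)\ge c(n\theta^2\eta^2+\theta^2)-C(\eta^2+\lambda^2K/n)-O(n^{-1/2+\epsilon}).
\end{equation}

\emph{Case 1: $\kappa=2\alpha+1$, or $g$ is held at $g^\circ$.} Here $\alpha<1/2$. Take $K\sim n^{1/(2\alpha+1)}$, $\eta=0$ and $\theta=b_0K^{-\alpha}$. Then $\lambda\to b_0^2$ and $\theta^2=\lambda K/n$. For small $b_0$ and $\epsilon$, the right side of \eqref{e:final} is at least a positive multiple of $K/n\sim n^{-2\alpha/(2\alpha+1)}$.

\emph{Case 2: $\kappa<2\alpha+1$.} Then $\kappa=\max(2\alpha,\alpha+\beta+1/2)$. Take
\[
K\sim b_2n^{1/\kappa},\qquad\theta=b_0K^{-\alpha},\qquad\eta=\frac{b_1\sqrt K}{n\theta},
\]
with $b_1\le b_0^2$ small and $b_2<1$. Since $K^\kappa\le n$ for large $n$, we have $\eta\le b_0K^{\alpha+1/2-\kappa}\le b_0K^{-\beta}$. Moreover,
\[
\sqrt K\mu=b_1,\qquad n\theta^2\eta^2=b_1^2K/n,\qquad m\theta^2\to0,\qquad m\eta^2=\frac{b_1^2}{n\theta^2},\qquad n\eta^2=\frac{b_1^2}{m\theta^2}\to\infty .
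\]
Since $\kappa\ge2\alpha$, we have $\liminf n\theta^2\ge b_0^2b_2^{-2\alpha}$, which is as large as we wish when $b_2$ is small. Then $\lambda$ is small, and $C(\eta^2+\lambda^2K/n)$ is at most half of $cn\theta^2\eta^2$. For $\epsilon<1/2-\rho$, the right side of \eqref{e:final} is at least a positive multiple of $K/n\asymp n^{-\rho}$.

In both cases the supremum of the undercoverage is at least its average under the prior. \qed

\end{document}
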